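\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Stab}{Stab}
\DeclareMathOperator{\capset}{cap}
\newcommand{\eps}{\varepsilon}
\newcommand{\cube}[1]{\{\pm1\}^{#1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Noise}{\mathsf{N}}
\newcommand{\LPN}{\mathsf{LPN}}

\title{From Overlap Gaps to Reductions:\\ Hardness of Random Max-$k$XOR for $k\ge4$ at Large Density,\\ under an Exponential Sparse-LPN Assumption}
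\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The overlap gap property (OGP) obstructs stable algorithms for random Max-CSPs. For objectives built from parities, we turn it into a reduction that applies to arbitrary algorithms. We prove two main results.
\begin{enumerate}
\item Suppose that a randomly signed system of $O(n)$ parities has an OGP and few near-optimal clusters. Then one call to any sufficiently accurate optimizer, with $O(n)$ bits of advice, weakly decodes the same parities from noise of some small rate $\eta$. The success probability is $e^{-\gamma\eta n}$, where $\gamma$ is as small as we like.
\item Assume that learning $O(n)$ random $k$-sparse parities with noise (sparse LPN) of small rate $\eta$ is $e^{\Omega(\eta n)}$-hard, in both circuit size and success probability, even with preprocessing. Then for $k\ge4$ and every large enough constant clause density, there is $\eps>0$ such that no subexponential-time algorithm comes within $\eps$ of the optimum of a uniformly random Max-$k$XOR instance. For even $k$, the same holds for every non-constant Boolean function of disjoint $k$-wise parities.
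\end{enumerate}
The constant $\eps$ is small and depends on the density, so we do not reach the conjectured algorithmic threshold.
\end{abstract}

\section{Introduction}

This paper derives a complexity-theoretic reduction from the solution geometry of a random optimization problem.

A random Max-CSP has $n$ Boolean variables and $\alpha n$ independent random clauses. When $\alpha$ is a large constant, the instance is far from satisfiable, and we want an assignment that satisfies as many clauses as possible. Jones, Marwaha, Sandhu and Shi~\cite{JMSS} showed that such a problem shares its optimal value and its \emph{overlap gaps} with a mean-field spin glass, whose mixture is the noise stability polynomial of the predicate. An overlap gap is a range of inner products that no two near-optimal assignments attain. They deduced that overlap-concentrated algorithms cannot approach the optimum of problems such as random Max-4XOR, and they asked whether the obstruction extends to all efficient algorithms.

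The usual argument cannot answer this question. It perturbs the instance slowly and uses the stability of the algorithm to force two outputs into the forbidden range. Gaussian elimination is not stable, and it solves satisfiable $k$XOR instances in spite of their overlap gaps. For XOR constraints in particular, it has therefore been unclear whether an overlap gap is evidence of hardness at all.

We show that at large density it is. An algorithm that nearly optimizes \emph{unplanted} random instances would give an unexpectedly good decoder for noisy sparse linear equations, a problem that cryptographers have used since the work of Alekhnovich~\cite{Ale}. We make no assumption on how the algorithm works.

\subsection{Main results}

In $k$-sparse LPN there is a uniformly random secret $\sigma\in\cube n$. We see $Cn$ products $\sigma_{i_1}\cdots\sigma_{i_k}$ at random indices, each flipped with probability $\eta$. Guessing $O(n)$ error-free equations and solving them succeeds with probability $e^{-O(\eta n)}$~\cite{Pra}. We assume that this exponent can be improved by at most a constant factor.

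\begin{assumption}[$\LPN(k)$]\label{ass:lpn}
For every $C$ there are $c,\eta_0>0$ such that the following holds for each fixed $\eta\in(0,\eta_0)$, with high probability over the indices of the $Cn$ equations. Every circuit of size at most $e^{c\eta n}$ that reads the noisy products recovers $99\%$ of the secret with probability less than $e^{-c\eta n}$.
\end{assumption}

The circuit may depend on the indices, and $c$ may depend arbitrarily on $C$ and $k$. We review the evidence for the assumption in Section~\ref{sec:related}. The single assumption $\LPN(3)$ implies $\LPN(k)$ for all $k\ge3$ (Lemma~\ref{lem:arity}).

A \emph{$k$XOR lift} is a predicate of the form
\[
f(x)=g\bigl(x_1\cdots x_k,\ x_{k+1}\cdots x_{2k},\ \dots,\ x_{(r-1)k+1}\cdots x_{rk}\bigr),
\]
where $g:\cube r\to\{0,1\}$ is not constant. The case $r=1$ is $k$XOR. We write $v_\cI$ for the largest fraction of clauses of an instance $\cI$ that can be satisfied.

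\begin{theorem}[An overlap gap implies hardness]\label{thm:main}
Let $k\ge3$ and assume $\LPN(k)$. Let $f$ be a $k$XOR lift whose spin glass has an overlap gap (Definition~\ref{def:sggap}). Then for every sufficiently large $\alpha$ there is $\eps>0$ such that the following holds with high probability over the variable indices of a random instance $\cI$ with $\alpha n$ clauses. Every circuit of size at most $e^{\eps n}$ that reads the literal signs satisfies a fraction at least $v_\cI-\eps$ of the clauses with probability less than $e^{-\eps n}$.
\end{theorem}

We verify the overlap gap in two families (Proposition~\ref{prop:gaps}), which gives the following.

\begin{corollary}[No approximation scheme]\label{cor:main}
Let $k\ge4$ and assume $\LPN(k)$. Let $f$ be $k$XOR or, if $k$ is even, any $k$XOR lift. For every sufficiently large $\alpha$ there is $\eps>0$ such that every algorithm running in time $2^{o(n)}$ satisfies a fraction less than $v_\cI-\eps$ of the clauses, with high probability.
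\end{corollary}

For lifts with even $k$, this is the conclusion of \cite[Corollary 1.5]{JMSS} with the restriction on the algorithm replaced by Assumption~\ref{ass:lpn}. Our $\eps$ is much smaller than theirs, which has order $\alpha^{-1/2}$. Theorem~\ref{thm:main} covers Max-3XOR provided the pure $3$-spin model has an overlap gap, which we do not prove here.

The core of the proof is an unconditional reduction. It applies to any system of parities, whether or not it is sparse or random.

\begin{theorem}[Optimizers are decoders, informal]\label{thm:informal}
Consider a Lipschitz objective of $m\ge n$ randomly signed parities. Suppose that it has an overlap gap, and that the assignments within $t$ of the optimum form at most $e^{O(t)+o(n)}$ clusters. For every $\gamma>0$ there is $\eps>0$ with the following property. If $\cA$ comes within $\eps n$ of the optimum on random signs, then there are a small constant noise rate $\eta$ and a string $a\in\cube m$ such that
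\[
\cA\bigl(a\cdot(\text{$\eta$-noisy parities of }\sigma)\bigr)
\]
has constant positive overlap with $\sigma$ with probability at least $e^{-\gamma\eta m}$.
\end{theorem}

The cluster count is what excludes the satisfiable regime. There the number of optimal clusters is exponential, and Gaussian elimination does not decode noise. The reduction makes one black-box call, so assuming $\LPN(k)$ for quantum circuits gives Theorem~\ref{thm:main} for quantum circuits.

Here is the idea. Multiplying the signs of an instance by the parities of $\sigma$ multiplies all of its optimal assignments by $\sigma$. If the parities were noiseless, an optimizer would therefore reveal $\sigma$. The noise spoils this by changing which cluster is best. Hoping for harmless noise costs a factor $e^{-O(\eta n)}$, which contradicts nothing. Strongly favoring one cluster does not help either, since the optimizer need only work on typical instances. We need a string $a$ that becomes a typical instance, with a known best cluster, \emph{after} the noise is applied.

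We find it in two steps. First, we use the overlap gap to choose a random assignment in a way that gives substantial weight to every near-optimal cluster, and whose probabilities change by a bounded factor when one sign is flipped. Second, we prove that any distribution with this bounded-ratio property almost contains independent noise as a factor. At a suitable rate $\eta$, the error in relative entropy is an arbitrarily small multiple of $\eta m$.

Section~\ref{sec:prelim} fixes definitions. Section~\ref{sec:noise} proves the statement about noise, and Section~\ref{sec:reduction} proves the formal version of Theorem~\ref{thm:informal}. Section~\ref{sec:clusters} verifies its hypotheses for random Max-CSPs, and Section~\ref{sec:hardness} deduces Theorem~\ref{thm:main}. Section~\ref{sec:discussion} lists open problems. The appendices treat the spin glass gaps and two routine facts about LPN.

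\subsection{Related work}\label{sec:related}

\paragraph{Overlap gaps.}
Gamarnik and Sudan~\cite{GS} introduced the OGP to obstruct local algorithms; see \cite{Gam} for a survey. Chen, Gamarnik, Panchenko and Rahman~\cite{CGPR} proved it for pure and diluted $k$-spin models with even $k\ge4$. Later obstructions cover low-degree polynomials and shallow circuits~\cite{GJW} and overlap-concentrated algorithms~\cite{HS,JMSS}. Chen, Huang and Marwaha~\cite{CHM} gave local algorithms for random CSPs that match the latter bound. All of these lower bounds use stability. Unstable algorithms can succeed in spite of similar geometry, as with shortest paths~\cite{LS} and quantum sampling from certain shattered Gibbs measures~\cite{ZSSJ}. We know of no earlier reduction that takes an overlap gap as its hypothesis.

\paragraph{Sparse LPN.}
Hardness of noisy sparse equations for a fixed matrix and against circuits is assumed in \cite{AIK,ADINZ}. The exponent $\Omega(\eta n)$ is the prediction of the linear test framework~\cite{CRR}. For $k\ge3$, every linear dependency among $Cn$ random equations involves $\Omega(n)$ of them with high probability, so every parity of the samples has bias $e^{-\Omega(\eta n)}$. Bogdanov, Chatterjee, Li and Vasudevan~\cite{BCLV} study decoding with preprocessing. At constant rate their exponent is still linear in $\eta$, and they prove lower bounds for thresholds of parities. Expansion alone does not make noisy XOR hard in every regime~\cite{BLRS}; we assume hardness only for random indices.

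\paragraph{Reductions to unplanted search problems.}
Vafa and Vaikuntanathan~\cite{VV} base the hardness of number partitioning, and of the symmetric perceptron in some regimes, on lattice problems. Those problems ask for short solutions of dense linear systems. Closer to our argument is the idea that a solver returns a planted solution with probability about the inverse of the number of solutions. Versions of it appear for cliques~\cite{JP} and for collisions in local functions~\cite{AM}. This idea needs a planted distribution that is close enough to the unplanted one. Our task is to obtain such a distribution at the ground state, for fixed small $k$, from equations with independent noise.

\paragraph{Techniques.}
Our selection rule is a variant of the exponential mechanism from differential privacy~\cite{MT}, normalized cluster by cluster. The telescoping entropy argument in Section~\ref{sec:noise} is in the tradition of pinning lemmas~\cite{Mon,RT} and Eldan's measure decompositions~\cite{Eld}. We need a bound on total correlation that is small even compared with the noise rate.

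\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, and we omit integer roundings. ``With high probability'' (w.h.p.) means with probability $1-o(1)$ as $n\to\infty$, all other parameters being fixed. Circuits may be randomized.

Products of sign vectors are taken coordinatewise, and $d$ is Hamming distance. The \emph{overlap} of $\sigma,\tau\in\cube n$ is $R(\sigma,\tau)=\langle\sigma,\tau\rangle/n$. Since $1-R=2d/n$,
\begin{equation}\label{eq:triangle}
|R(\sigma,\tau)-R(\sigma,\tau')|\le1-R(\tau,\tau').
\end{equation}

\subsection{Random Max-CSPs and spin glasses}

We use the model of \cite{JMSS}. Fix a non-constant $\{0,1\}$-valued predicate $f$. A random clause applies $f$ to independent uniform variables, each multiplied by an independent uniform literal sign. An instance $\cI$ has $\alpha n$ independent clauses, and $H_\cI(\sigma)$ is the number that $\sigma$ satisfies. Put $M(\cI)=\max H_\cI=\alpha n\,v_\cI$.

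The \emph{mixture} of $f$ is
\[
\xi(s)=\Stab_s(f)-\widehat f(\varnothing)^2=\sum_{S\ne\varnothing}\widehat f(S)^2s^{|S|}.
\]
A random clause is satisfied by both $\sigma$ and $\tau$ with probability $\Stab_{R(\sigma,\tau)}(f)$. Hence
\begin{equation}\label{eq:split}
\Pr[\sigma\text{ satisfies the clause and }\tau\text{ does not}]=\xi(1)-\xi(R(\sigma,\tau)).
\end{equation}
We often use the bound $\xi(s)\le\xi(1)|s|$ for $|s|\le1$.

The \emph{spin glass} of $f$ is the centered Gaussian process $H^\xi$ on $\cube n$ with covariance $n\,\xi(R(\sigma,\tau))$. Put
\[
G_n=\frac1n\E\max_\sigma H^\xi(\sigma),\qquad
G_n(q_1,q_2)=\frac1{2n}\E\max_{q_1<R(\sigma,\tau)<q_2}\bigl(H^\xi(\sigma)+H^\xi(\tau)\bigr).
\]

\begin{definition}[Overlap gap of a spin glass]\label{def:sggap}
The spin glass has an \emph{overlap gap} on $(q_1,q_2)$, where $0<q_1<q_2<1$, if $\liminf_n\,(G_n-G_n(q_1,q_2))>0$.
\end{definition}

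\begin{theorem}[{\cite[Corollary 4.1]{JMSS}, for one and for two assignments}]\label{thm:jmss}
Fix $f$ and $(q_1,q_2)$. For all sufficiently large $\alpha$,
\begin{align*}
\frac1{\alpha n}\E M(\cI)&=\widehat f(\varnothing)+\frac{G_n}{\sqrt\alpha}+O(\alpha^{-2/3})+o(1),\\
\frac1{2\alpha n}\E\max_{q_1<R(\sigma,\tau)<q_2}\bigl(H_\cI(\sigma)+H_\cI(\tau)\bigr)&=\widehat f(\varnothing)+\frac{G_n(q_1,q_2)}{\sqrt\alpha}+O(\alpha^{-2/3})+o(1),
\end{align*}
where the constant in $O(\cdot)$ does not depend on $\alpha$ or $n$.
\end{theorem}

\subsection{Parity systems}

\begin{definition}[Parity system]
A \emph{parity system} is a map $\chi:\cube n\to\cube m$ each of whose coordinates is a product of input coordinates. A \emph{score} is a function $\Phi:\cube m\to\mathbb R$ with $|\Phi(z)-\Phi(z')|\le d(z,z')$. Each sign vector $J\in\cube m$ then defines a Hamiltonian
\[
H_J(\sigma)=\Phi(J\chi(\sigma)).
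\]
\end{definition}

Since $\chi(\sigma u)=\chi(\sigma)\chi(u)$, we have the \emph{gauge symmetry}
\begin{equation}\label{eq:gauge}
H_{J\chi(u)}(\sigma u)=H_J(\sigma)\qquad\text{for all }u\in\cube n.
\end{equation}

A random instance of a $k$XOR lift with $r$ blocks has this form, with $m=r\alpha n$. Each block of each clause gives one coordinate of $\chi$, which is a product of $k$ independent uniform variables. The corresponding coordinate of $J$ is the product of the literal signs in the block. Thus $J$ is uniform and independent of $\chi$. The score is the sum of $g$ over the clauses.

Let $\Noise_p$ be the law of a sign vector whose coordinates independently equal $-1$ with probability $p$. The input in Assumption~\ref{ass:lpn} is $\chi(\sigma)e$ with $e\sim\Noise_\eta$, for a random $\chi$ of exactly the kind just described.

\subsection{Solution geometry}

Given $H:\cube n\to\mathbb R$, call $\sigma$ \emph{$t$-optimal} if $H(\sigma)\ge\max H-t$.

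\begin{definition}[Clustered Hamiltonian]\label{def:clustered}
Fix parameters $0<q_1<q_2<1$ and $\theta,K>0$. A \emph{cell} is a set of assignments whose pairwise overlaps all exceed $1-(q_2-q_1)$. We say that $H$ is \emph{clustered with slack $s$} if:
\begin{enumerate}
\item no two $\theta n$-optimal assignments have overlap in $(q_1,q_2)$;
\item for every $t\ge0$, the $t$-optimal assignments are covered by at most $e^{Kt+sn}$ cells.
\end{enumerate}
\end{definition}

\subsection{Entropy}

We write $\Ent$ for Shannon entropy, $I$ for mutual information, $\KL$ for relative entropy, and $h$ for the binary entropy function. Data processing gives, for every event $S$,
\begin{equation}\label{eq:klevent}
Q(S)\log\frac1{P(S)}\le\KL(Q\,\|\,P)+\log2.
\end{equation}
A positive function on $\cube m$ is \emph{$L$-log-Lipschitz} if flipping one coordinate changes it by a factor of at most $e^L$. We write $\rho*\Noise_\eta$ for the law of $ae$, where $a\sim\rho$ and $e\sim\Noise_\eta$ are independent.

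\section{Log-Lipschitz distributions almost contain independent noise}\label{sec:noise}

This section concerns arbitrary distributions on the hypercube. The important feature of both statements is that $\gamma$ can be arbitrarily small for a fixed $L$.

\begin{lemma}[Approximate deconvolution]\label{lem:deconv}
For all $L,\gamma>0$ and $\eta_0\in(0,\frac12]$ there is a finite set $\cN\subset(0,\eta_0)$ with the following property. For every $m$ and every $L$-log-Lipschitz distribution $\nu$ on $\cube m$, there are $\eta\in\cN$ and a distribution $\rho$ such that
\[
\KL(\nu\,\|\,\rho*\Noise_\eta)\le\gamma\eta m.
\]
\end{lemma}

\begin{proof}
Put $p(t)=(1-e^{-2t})/2$. Two independent applications of $\Noise_{p(t)}$ give $\Noise_{p(2t)}$, and $t/2\le p(t)\le t$ for $t\le\frac12$. Let $z\sim\nu$ and $e\sim\Noise_{p(t)}$ be independent, and put $y=ze$. Define
\[
D(t)=\Ent(y)-\Ent(z)=I(e;y),\qquad T(t)=\sum_{i=1}^m\Ent(z_i\mid y)-\Ent(z\mid y).
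\]
Since $\Ent(y)\le\E[-\log\nu(y)]\le\Ent(z)+L\,p(t)\,m$, we have
\begin{equation}\label{eq:Dbound}
0\le D(t)\le Ltm.
\end{equation}

\emph{Step 1: bounding $T$ by a second difference.} Given $y$, the bits $z_i$ and $e_i$ determine each other. The $e_i$ are independent, so
\[
T(t)=\sum_i\Ent(e_i\mid y)-\Ent(e\mid y)=D(t)-\sum_iI(e_i;y).
\]
Let $e'$ be an independent copy of $e$, and put $Y^{(i)}=(y_1e'_1,\dots,y_ie'_i,y_{i+1},\dots,y_m)$. The bit $e'_i$ is independent of $Y^{(i-1)}$, so
\[
\Ent(Y^{(i)})-\Ent(Y^{(i-1)})=I(e'_i;Y^{(i)}).
\]
Let $U$ be $y$ with its $i$th coordinate replaced by $z_ie'_i$. We obtain $Y^{(i)}$ from $U$ by multiplying its first $i$ coordinates by $e'_1,\dots,e'_{i-1},e_i$, and these bits are independent of $(e'_i,U)$. Also $(e'_i,U)$ has the same law as $(e_i,y)$. Data processing gives $I(e'_i;Y^{(i)})\le I(e_i;y)$. Summing over $i$ yields $D(2t)-D(t)\le\sum_iI(e_i;y)$. Hence
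\begin{equation}\label{eq:second}
T(t)\le2D(t)-D(2t).
\end{equation}

\emph{Step 2: choosing a scale.} Put $N=\lceil4Le^L/\gamma\rceil$, $t_j=2^{-j}\eta_0$ and $\cN=\{e^{-L}p(t_j):1\le j\le N\}$. By \eqref{eq:second} and \eqref{eq:Dbound},
\[
\sum_{j=1}^N\frac{T(t_j)}{t_j}\le2\sum_{j=1}^N\left(\frac{D(t_j)}{t_j}-\frac{D(t_{j-1})}{t_{j-1}}\right)\le2Lm.
\]
Choose $t=t_j$ with $T(t)\le2Lmt/N$, and put $p=p(t)$ and $\eta=e^{-L}p$. Since $t\le2e^L\eta$, we have $T(t)\le\gamma\eta m$.

\emph{Step 3: extracting the noise.} Given $y$ and all coordinates of $z$ other than the $i$th, the odds that $z_i\ne y_i$ are within a factor $e^L$ of $p/(1-p)$. So both values of $z_i$ have conditional probability at least $e^{-L}p=\eta$. Averaging gives $|\E[z_i\mid y]|\le1-2\eta$.

Let $\rho_y$ be the product distribution whose $i$th coordinate has mean $\E[z_i\mid y]/(1-2\eta)$. Then $\rho_y*\Noise_\eta$ is the product of the marginals of $\nu(\cdot\mid y)$. Put $\rho=\E_y\rho_y$. By joint convexity of relative entropy,
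\[
\KL(\nu\,\|\,\rho*\Noise_\eta)\le\E_y\KL\bigl(\nu(\cdot\mid y)\,\|\,\rho_y*\Noise_\eta\bigr)=T(t)\le\gamma\eta m.\qedhere
\]
\end{proof}

We will need the lemma for events that have exponentially small probability under $\nu$.

\begin{proposition}[A point of high density]\label{prop:density}
For all $L,\gamma>0$ and $\eta_0\in(0,\frac12]$ there are a finite set $\cN\subset(0,\eta_0)$ and $\delta>0$ such that the following holds for all sufficiently large $m$. Let $\nu$ be an $L$-log-Lipschitz distribution, and let $\varphi:\cube m\to[0,1]$ satisfy $\E_\nu\varphi\ge e^{-\delta m}$. Then there are $\eta\in\cN$ and $a\in\cube m$ with
\[
\E_{e\sim\Noise_\eta}\varphi(ae)\ge e^{-\gamma\eta m}.
\]
\end{proposition}

\begin{proof}
Take $\cN$ from Lemma~\ref{lem:deconv} with parameters $L+1$, $\gamma/4$ and $\eta_0$. Choose $\delta\in(0,\frac18)$ so that
\begin{equation}\label{eq:delta}
\delta+4\delta\log(1/\eta)+h(4\delta)\le\gamma\eta/4\qquad\text{for all }\eta\in\cN.
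\end{equation}
Let $S=\{z:\varphi(z)\ge\frac12e^{-\delta m}\}$. For large $m$ we have $\nu(S)\ge\frac12e^{-\delta m}\ge e^{-2\delta m}$.

The distribution $Q(z)\propto\nu(z)e^{-d(z,S)}$ is $(L+1)$-log-Lipschitz. By Jensen's inequality,
\[
\E_Qd(z,S)\le\log\E_Qe^{d(z,S)}=-\log\E_\nu e^{-d(z,S)}\le2\delta m.
\]
So the set $S'=\{z:d(z,S)\le4\delta m\}$ has $Q(S')\ge\frac12$. Apply Lemma~\ref{lem:deconv} to $Q$ and use \eqref{eq:klevent}. This gives $\eta\in\cN$ and $\rho$ with $(\rho*\Noise_\eta)(S')\ge\frac14e^{-\gamma\eta m/2}$. By averaging, some fixed $a$ has $\Pr_e[ae\in S']\ge\frac14e^{-\gamma\eta m/2}$.

Map each point of $S'$ to a nearest point of $S$. Under the law of $ae$, the image is at least $\eta^{4\delta m}$ times as likely as the original point. Each image has at most $e^{h(4\delta)m}$ preimages. Therefore
\[
\E_e\varphi(ae)\ge\tfrac12e^{-\delta m}\cdot\eta^{4\delta m}e^{-h(4\delta)m}\cdot\tfrac14e^{-\gamma\eta m/2}\ge\tfrac18e^{-3\gamma\eta m/4}
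\]
by \eqref{eq:delta}. This is at least $e^{-\gamma\eta m}$ for large $m$.
\end{proof}

\section{An optimizer for clustered instances is a decoder}\label{sec:reduction}

Throughout this section we fix the parameters $q_1,q_2,\theta,K$ of Definition~\ref{def:clustered}.

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:reduction}
For all $\gamma>0$ and $\eta_0\in(0,\frac12]$ there are a finite set $\cN\subset(0,\eta_0)$ and $s,n_0>0$ with the following property. Take any parity system and score with $m\ge n\ge n_0$. Let $\cA:\cube m\to\cube n$ be a randomized map such that, for uniform $J$,
\[
\Pr\bigl[H_J\text{ is clustered with slack }s\text{ and }\cA(J)\text{ is }sn\text{-optimal for }H_J\bigr]\ge e^{-sn}.
\]
Then there are $\eta\in\cN$ and $a\in\cube m$ such that, for uniform $\sigma$ and independent $e\sim\Noise_\eta$,
\[
\Pr\bigl[R\bigl(\cA(a\,\chi(\sigma)\,e),\sigma\bigr)\ge q_2\bigr]\ge e^{-\gamma\eta m}.
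\]
\end{theorem}

\subsection{Selecting a cluster smoothly}

A Gibbs measure is log-Lipschitz in $J$. However, it can give exponentially small weight to the best cluster, because slightly worse clusters may be much larger. We remove this effect by normalizing each cluster separately.

Put $\beta=\max\{K+1,(\log2)/\theta\}$. Define
\[
\Gamma_J(\sigma)=\max H_J-H_J(\sigma),\qquad\capset(\tau)=\{\sigma:R(\sigma,\tau)\ge q_2\}.
\]
Let $\pi_{J,\tau}$ be the distribution on $\capset(\tau)$ proportional to $e^{\beta H_J}$. Set
\[
w_J(\sigma)=\max_{\tau\in\cube n}e^{-\beta\Gamma_J(\tau)}\pi_{J,\tau}(\sigma),\qquad W_J=\sum_\sigma w_J(\sigma),\qquad\mu_J=w_J/W_J.
\]
These are defined for every $J$, clustered or not. Taking $\tau=\sigma$ shows that $w_J(\sigma)>0$.

\begin{lemma}[Selection rule]\label{lem:select}
The distributions $\mu_J$ have the following properties.
\begin{enumerate}
\item $\mu_{J\chi(u)}(\sigma u)=\mu_J(\sigma)$ for all $J,\sigma,u$.
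\item For each $\sigma$, the function $J\mapsto\mu_J(\sigma)$ is $8\beta$-log-Lipschitz.
\item If $H_J$ is clustered with slack $s$, then every $\tau$ satisfies
\[
\mu_J(\capset(\tau))\ge\tfrac13\exp\bigl(-\beta\Gamma_J(\tau)-\beta-sn\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part 1 follows from \eqref{eq:gauge} and $R(\sigma u,\tau u)=R(\sigma,\tau)$.

For part 2, flip one coordinate of $J$. Each value of $H_J$ changes by at most $1$, and the caps do not change. So $e^{-\beta\Gamma_J(\tau)}$ and $\pi_{J,\tau}(\sigma)$ each change by a factor of at most $e^{2\beta}$. Hence $w_J(\sigma)$ and $W_J$ each change by a factor of at most $e^{4\beta}$.

For part 3, the definition gives $w_J(\capset(\tau))\ge e^{-\beta\Gamma_J(\tau)}$. It remains to show that
\begin{equation}\label{eq:W}
W_J\le3e^{\beta+sn}.
\end{equation}
Let $X$ be the set of $\theta n$-optimal assignments. For each $\sigma$, fix a maximizer $\tau(\sigma)$ in the definition of $w_J(\sigma)$. Since $\tau\in\capset(\tau)$, we have $\pi_{J,\tau}(\sigma)\le\min\{1,e^{\beta(H_J(\sigma)-H_J(\tau))}\}$. Therefore
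\[
w_J(\sigma)\le\min\bigl\{e^{-\beta\Gamma_J(\tau(\sigma))},\,e^{-\beta\Gamma_J(\sigma)}\bigr\}.
\]
If $\sigma$ or $\tau(\sigma)$ lies outside $X$, this is at most $e^{-\beta\theta n}\le2^{-n}$. All such $\sigma$ together contribute at most $1$ to $W_J$.

We now use the overlap gap. Let $\tau,\tau'\in X$ lie in a common cell $Z$, and let $\sigma\in X\cap\capset(\tau)$. By \eqref{eq:triangle}, $R(\sigma,\tau')>q_1$, so the gap forces $R(\sigma,\tau')\ge q_2$. Thus $X\cap\capset(\tau)$ is the same set $X_Z$ for all $\tau\in X\cap Z$. For all such $\tau$ and all $\sigma\in X$,
\begin{equation}\label{eq:common}
\pi_{J,\tau}(\sigma)\le\frac{e^{\beta H_J(\sigma)}\mathbf 1[\sigma\in X_Z]}{\sum_{\sigma'\in X_Z}e^{\beta H_J(\sigma')}}.
\end{equation}
The right side does not depend on $\tau$, and it sums to $1$ over $\sigma$.

Group the remaining $\sigma$ by the integer $t=\lceil\Gamma_J(\tau(\sigma))\rceil$, and then by a cell containing $\tau(\sigma)$ in the cover of the $t$-optimal assignments. By \eqref{eq:common}, each group contributes at most $e^{-\beta(t-1)}$. Since $\beta\ge K+1$,
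\[
W_J\le1+\sum_{t\ge0}e^{Kt+sn}e^{-\beta(t-1)}\le1+2e^{\beta+sn}.
\]
This proves \eqref{eq:W}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:reduction}}

Take $\cN$ and $\delta$ from Proposition~\ref{prop:density} with $L=8\beta$, and put $s=\delta/(\beta+3)$.

Draw $J$ uniformly, draw $\sigma\sim\mu_J$, and put $z=J\chi(\sigma)$. By part 1 of Lemma~\ref{lem:select}, a given pair $(\sigma,z)$ has probability
\[
2^{-m}\mu_{z\chi(\sigma)}(\sigma)=2^{-m}\mu_z(\mathbf 1),
\]
where $\mathbf 1$ is the all-ones assignment. So $\sigma$ is uniform and independent of $z$, and $z$ has law $\nu(z)=2^{n-m}\mu_z(\mathbf 1)$. By part 2, $\nu$ is $8\beta$-log-Lipschitz.

For fixed $z$, define
\[
\varphi(z)=\Pr\bigl[R\bigl(\cA(z\chi(\sigma)),\sigma\bigr)\ge q_2\bigr],
\]
where the probability is over uniform $\sigma$ and the coins of $\cA$. We compute $\E_\nu\varphi$ by drawing $J$ first. Part 3 and the hypothesis on $\cA$ give
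\[
\E_\nu\varphi=\E\,\mu_J\bigl(\capset(\cA(J))\bigr)\ge e^{-sn}\cdot\tfrac13e^{-\beta sn-\beta-sn}\ge e^{-\delta n}\ge e^{-\delta m}
\]
for large $n$. Proposition~\ref{prop:density} now provides $\eta\in\cN$ and $a$ with $\E_e\varphi(ae)\ge e^{-\gamma\eta m}$. This expectation is the probability in the theorem. \qed

\section{Clusters in a random Max-CSP}\label{sec:clusters}

The next two statements hold for every non-constant predicate. The first says that there are few near-optimal clusters. If there were many, we could choose among them to satisfy new clauses at a higher rate than the optimum satisfies the old ones.

\begin{lemma}[Few clusters]\label{lem:few}
Fix $f$ and $0<q_1<q_2<1$, and put
\[
\kappa=\frac{(q_2-q_1)\,\xi(1)}8,\qquad K=\frac2\kappa\log\frac2\kappa.
\]
For every $\alpha\ge2/\kappa^2$ and every $s>0$, the Hamiltonian $H_\cI$ satisfies condition 2 of Definition~\ref{def:clustered} with probability $1-e^{-\Omega(n)}$.
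\end{lemma}

\begin{proof}
Write $\bar f=\widehat f(\varnothing)$. Let $\Delta_\ell(\cI)$ be the expected increase of $M$ when $\ell$ fresh random clauses are added to $\cI$.

\emph{An upper bound on $\Delta_\ell$.} Deleting $\ell$ random clauses from an instance preserves, in expectation, the fraction of clauses that its optimal assignment satisfies. So adding clauses cannot increase the expected optimal fraction, which gives $\E\Delta_\ell\le\ell\,\E v_\cI$. Hoeffding's lemma and the maximal inequality over $2^n$ assignments give
\[
\E v_\cI\le\bar f+\sqrt{(\log2)/(2\alpha)}\le\bar f+\kappa/2.
\]
Replacing one clause of $\cI$ changes $\Delta_\ell$ by at most $2$. By McDiarmid's inequality and a union bound, with probability $1-e^{-\Omega(n)}$,
\begin{equation}\label{eq:upper}
\Delta_\ell(\cI)\le(\bar f+\kappa/2)\ell+\frac{sn}{2K}\qquad\text{for all }0\le\ell\le n.
\end{equation}
Fix an instance with this property, and fix $t\ge0$.

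\emph{A lower bound on $\Delta_\ell$.} Put $b=(q_2-q_1)/2$. Let $P$ be a maximal set of $t$-optimal assignments with $|R(\tau,\tau')|\le1-b$ for all distinct $\tau,\tau'\in P$. The $2|P|$ sets $\{\sigma:R(\sigma,\pm\tau)>1-b\}$, for $\tau\in P$, cover the $t$-optimal assignments. They are cells by \eqref{eq:triangle}. We may assume $|P|\ge2$. Let $\ell$ be the largest integer with $|P|\ge2(2/\kappa)^\ell$, so that $0\le\ell\le n$.

Add $\ell$ fresh clauses one at a time, maintaining a set of survivors that starts as $P$. Let $p$ be the fraction of survivors that satisfy the next clause. If $p\ge\kappa/2$, call the clause \emph{won} and keep only those survivors. Otherwise keep all of them. By the choice of $\ell$, there are always at least two survivors.

Condition on the earlier clauses. Then $\E p=\bar f$. Two independent uniform survivors are distinct with probability at least $\frac12$, so \eqref{eq:split} gives $\E\,p(1-p)\ge b\,\xi(1)/2=2\kappa$. We also have the pointwise bound
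\[
p+p(1-p)\le\mathbf 1[p\ge\kappa/2]+\kappa.
\]
Hence each clause is won with probability at least $\bar f+\kappa$. A final survivor is $t$-optimal for $\cI$ and satisfies every won clause. Therefore $\Delta_\ell(\cI)\ge(\bar f+\kappa)\ell-t$.

Comparing this with \eqref{eq:upper} gives $\ell\le\frac2\kappa\bigl(t+\frac{sn}{2K}\bigr)$. So for large $n$,
\[
2|P|\le4(2/\kappa)^{\ell+1}\le(8/\kappa)\,e^{Kt+sn/2}\le e^{Kt+sn}.\qedhere
\]
\end{proof}

\begin{proposition}[Random instances are clustered]\label{prop:clustered}
Suppose that the spin glass of $f$ has an overlap gap on $(q_1,q_2)$. For every sufficiently large $\alpha$ there are $\theta,K>0$ such that, for every $s>0$, the Hamiltonian $H_\cI$ is clustered with slack $s$ with probability $1-e^{-\Omega(n)}$.
\end{proposition}

\begin{proof}
Condition 2 is Lemma~\ref{lem:few}. For condition 1, consider
\[
V=2M(\cI)-\max_{q_1<R(\sigma,\tau)<q_2}\bigl(H_\cI(\sigma)+H_\cI(\tau)\bigr).
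\]
By Theorem~\ref{thm:jmss}, for each sufficiently large $\alpha$ there is $\theta>0$ with $\E V\ge3\theta n$ for large $n$. Replacing one clause changes $V$ by at most $4$. So $V>2\theta n$ with probability $1-e^{-\Omega(n)}$, and this implies condition 1.
\end{proof}

We prove the following in Appendix~\ref{app:gaps}. The pure models of even degree are already covered by \cite[Theorem 3]{CGPR}.

\begin{proposition}[Spin glasses with an overlap gap]\label{prop:gaps}
The spin glass with mixture $\xi\ne0$ has an overlap gap in each of these cases:
\begin{enumerate}
\item $\xi$ is even and has no quadratic term;
\item $\xi(s)$ is a multiple of $s^k$ with $k\ge5$.
\end{enumerate}
\end{proposition}

\section{Implications for computational hardness}\label{sec:hardness}

Theorem~\ref{thm:reduction} yields an assignment that is correlated with the secret. Fresh equations upgrade it by a majority vote. The number of equations needed does not depend on $\eta$. The proof is in Appendix~\ref{app:lpn}.

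\begin{lemma}[Voting]\label{lem:vote}
For all $k$ and $q>0$ there are $C'$ and a polynomial-time procedure with the following property. Let $\eta\le\frac14$ and $R(\tau,\sigma)\ge q$. Given $\tau$ and $C'n$ fresh random $k$-sparse equations for $\sigma$ with noise rate $\eta$, the procedure recovers $99\%$ of $\sigma$ with probability $1-o(1)$, uniformly in $\sigma,\tau,\eta$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f$ have $r$ blocks, and let its spin glass have an overlap gap on $(q_1,q_2)$. Fix $\alpha\ge1$ large enough for Proposition~\ref{prop:clustered}, which provides $\theta$ and $K$. We choose the remaining constants in the following order.
\begin{enumerate}
\item Take $C'$ from Lemma~\ref{lem:vote} with $q=q_2$.
\item Take $c$ and $\eta_0\le\frac14$ from $\LPN(k)$ with $C=r\alpha+C'$.
\item Take $\cN$ and $s$ from Theorem~\ref{thm:reduction} with this $\eta_0$ and $\gamma=c/(2r\alpha)$.
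\item By Proposition~\ref{prop:clustered} and Markov's inequality, there is $c'>0$ such that w.h.p.\ over $\chi$,
\[
\Pr_J[H_J\text{ is not clustered with slack }s]\le e^{-c'n}.
\]
Call such a $\chi$ \emph{typical}.
\item Take $0<\eps<\min\{s/\alpha,\ c',\ c\min\cN\}$.
\end{enumerate}

Call the variable indices \emph{easy} if they admit a circuit that violates the conclusion of the theorem. Suppose that they are easy and that $\chi$ is typical. Define $\cA(J)$ by sampling uniform literal signs with block products $J$ and running this circuit. For uniform $J$, the literal signs are uniform. Since $\eps\alpha<s$, the event in the hypothesis of Theorem~\ref{thm:reduction} has probability at least $e^{-\eps n}-e^{-c'n}\ge e^{-sn}$ for large $n$.

We obtain $\eta\in\cN$ and $a$ such that $\tau=\cA(a\,\chi(\sigma)\,e)$ has $R(\tau,\sigma)\ge q_2$ with probability at least
\[
e^{-\gamma\eta r\alpha n}=e^{-c\eta n/2}.
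\]
Append $C'n$ independent random equations and apply Lemma~\ref{lem:vote}. Their indices and noise are independent of $(\sigma,\tau)$. So, conditioned on $R(\tau,\sigma)\ge q_2$, the vote fails with probability $o(1)$. By Markov's inequality, w.h.p.\ over the new indices this conditional failure probability is at most $\frac12$.

In that case we have a circuit for a system of $Cn$ equations. Its size is at most $e^{\eps n}+\mathrm{poly}(n)\le e^{c\eta n}$, and it recovers $99\%$ of the secret with probability at least $\frac12e^{-c\eta n/2}\ge e^{-c\eta n}$. The set $\cN$ is finite and does not depend on $n$. So by $\LPN(k)$, a random system of $Cn$ equations admits such a circuit for some $\eta\in\cN$ only with probability $o(1)$. Hence the indices are easy with probability $o(1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The mixture of a $k$XOR lift is $\xi(s)=\sum_{S\ne\varnothing}\widehat g(S)^2s^{k|S|}$. For even $k\ge4$, it is even and has no quadratic term. For $k$XOR it equals $s^k/4$. So Proposition~\ref{prop:gaps} applies in every stated case. An algorithm running in time $2^{o(n)}$ gives, for each choice of indices, a circuit of size $2^{o(n)}$. Now apply Theorem~\ref{thm:main}.
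\end{proof}

\section{Discussion}\label{sec:discussion}

In our argument, the overlap gap places no constraint on the algorithm. Its role is to make the near-optimal part of a cap independent of the exact center, so that a cluster can be selected in a way that is insensitive to each sign. The stability that earlier proofs require of the algorithm is supplied by the selection rule.

The main open problem is the size of $\eps$. Our proof searches over many noise scales, and $\eps$ is exponentially small in their number. We do not obtain a gap of order $\alpha^{-1/2}$, and we do not reach the threshold $\widehat f(\varnothing)+\mathrm{ALG}/\sqrt\alpha$ proposed in \cite{JMSS}. At that value one expects exponentially many clusters, so a reduction would need some way to steer the optimizer among them.

A second problem is to treat predicates that are not lifts. Every randomly signed CSP is a parity system, with one coordinate per literal, so Theorem~\ref{thm:reduction} applies to it. But that system is a repetition code, which is easy to decode, and no hardness follows.

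Finally, the reduction is non-uniform only because of the string $a$. Finding such a string in time $e^{o(\eta)n}$ would give a version for uniform algorithms under a uniform assumption.

\appendix

\section{Overlap gaps in spin glasses}\label{app:gaps}

We prove Proposition~\ref{prop:gaps}. We use Gaussian concentration, Gaussian integration by parts, Sudakov minoration and the Sudakov--Fernique inequality; see \cite{Ver}.

\subsection{Even mixtures without a quadratic term}

Constants $c,C>0$ here depend only on $\xi$ and may change from line to line. For small $q>0$, let $A=\{(\sigma,\tau):q<R(\sigma,\tau)<2q\}$. For $\lambda\in[0,1]$, let $H^1,H^2$ be jointly Gaussian copies of $H^\xi$ with $\E H^1(\sigma)H^2(\tau)=\lambda n\,\xi(R(\sigma,\tau))$. Put
\[
F(\lambda)=\frac1n\E\max_{(\sigma,\tau)\in A}\bigl(H^1(\sigma)+H^2(\tau)\bigr).
\]
We show that
\begin{equation}\label{eq:twobounds}
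F(0)\le2G_n-cq^2+o(1)\qquad\text{and}\qquad F(1)\le F(0)+Cq^3.
\end{equation}
Since $F(1)=2G_n(q,2q)$, this gives an overlap gap for small $q$.

\paragraph{Independent copies.}
Let $\lambda=0$, and let $X$ and $Y$ be the sets of $tn$-optimal assignments of $H^1$ and $H^2$. Let $H'$ be another independent copy, and put $\omega(X)=\E_{H'}\max_XH'$. The process $H^1+\sqrt t\,H'$ has the law of $\sqrt{1+t}\,H^\xi$. Restricting it to $X$ gives
\[
\sqrt{1+t}\;nG_n\ge nG_n-tn+\sqrt t\,\E\omega(X).
\]
As $G_n\le C$, we get $\E\omega(X)\le C\sqrt t\,n$.

Let $\mathbf g$ be a standard Gaussian vector. We claim that
\begin{equation}\label{eq:width}
\E_{\mathbf g}\max_{\sigma\in X}\langle\sigma,\mathbf g\rangle\le C\omega(X)+C\sqrt n.
\end{equation}
Take a maximal set $P\subseteq X$ with pairwise $|R|\le\frac12$. Sudakov minoration gives $n\log|P|\le C\omega(X)^2$. The $2|P|$ sets $\{\sigma\in X:R(\sigma,\pm\tau)>\frac12\}$, for $\tau\in P$, cover $X$. Overlaps within each set are nonnegative, so within each set
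\[
\|\sigma-\sigma'\|_2^2=2n(1-R(\sigma,\sigma'))\le\E\bigl(H'(\sigma)-H'(\sigma')\bigr)^2/\xi(1).
\]
By Sudakov--Fernique, the expected maximum of $\langle\sigma,\mathbf g\rangle$ over each set is at most $C\omega(X)$. By Gaussian concentration, taking the maximum over the sets adds at most $\sqrt{2n\log(2|P|)}$. This proves \eqref{eq:width}.

Let $u\in\cube n$ be uniform and independent of everything else. The pair $(X,Yu)$ has the same law as $(X,Y)$. Also
\[
\|\sigma\tau-\sigma'\tau'\|_2^2\le\|\sigma-\sigma'\|_2^2+\|\tau-\tau'\|_2^2.
\]
Comparing $u$ with $\mathbf g$ by Jensen's inequality, and then using Sudakov--Fernique and \eqref{eq:width},
\begin{align*}
\E\max_{X\times Y}\langle\sigma,\tau\rangle=\E\max_{X\times Y}\langle\sigma\tau,u\rangle
&\le\sqrt{\pi/2}\,\E\max_{X\times Y}\langle\sigma\tau,\mathbf g\rangle\\
&\le\sqrt{\pi/2}\,\Bigl(\E\max_X\langle\sigma,\mathbf g\rangle+\E\max_Y\langle\tau,\mathbf g\rangle\Bigr)\le C\sqrt t\,n+C\sqrt n.
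\end{align*}
For $t=cq^2$ and large $n$, this is at most $qn/2$. The maximum on the left is nonnegative, because $X=-X$. So with probability at least $\frac12$, the set $X\times Y$ misses $A$. On this event the maximum over $A$ is at most $\max H^1+\max H^2-tn$. All three maxima concentrate on the scale $\sqrt n$, which gives the first bound in \eqref{eq:twobounds}.

\paragraph{Interpolation.}
For $\beta>0$, put
\[
F_\beta(\lambda)=\frac1{\beta n}\E\log\sum_{(\sigma,\tau)\in A}e^{\beta(H^1(\sigma)+H^2(\tau))}.
\]
Let $\langle\cdot\rangle_\beta$ average over independent samples $(\sigma,\tau)$ and $(\sigma',\tau')$ from the corresponding Gibbs measure. Gaussian integration by parts gives
\begin{align}
F_\beta'(\lambda)&=\beta\E\bigl\langle\xi(R(\sigma,\tau))-\xi(R(\sigma,\tau'))\bigr\rangle_\beta,\label{eq:deriv}\\
\tfrac1n\E\langle H^2(\tau)\rangle_\beta&=\beta\E\bigl\langle\xi(1)-\xi(R(\tau,\tau'))\bigr\rangle_\beta+\lambda F_\beta'(\lambda).\label{eq:energy}
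\end{align}
Applying \eqref{eq:triangle} to $\pm\tau'$ shows that $R(\sigma,\tau)-|R(\sigma,\tau')|\le1-|R(\tau,\tau')|$. Since $\xi$ is even and convex, \eqref{eq:deriv} gives
\[
F'_\beta(\lambda)\le\xi'(2q)\,\beta\E\bigl\langle1-|R(\tau,\tau')|\bigr\rangle_\beta.
\]
The left side of \eqref{eq:energy} is at most $G_n$. So whenever $F'_\beta(\lambda)\ge0$, we have $\beta\E\langle1-|R(\tau,\tau')|\rangle_\beta\le G_n/\xi(1)$. In all cases, therefore,
\[
F'_\beta(\lambda)\le\xi'(2q)\,G_n/\xi(1)\le Cq^3.
\]
Integrate over $\lambda$ and let $\beta\to\infty$ with $n$ fixed. This gives the second bound in \eqref{eq:twobounds}. \qed

\subsection{Pure models of degree at least five}

First and second moments suffice here, as in \cite{Tal,GJK}. By scaling, take $\xi(s)=s^k$. Put
\[
\iota(x)=\log2-h\Bigl(\frac{1-x}2\Bigr)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}.
\]
For $x\ge0$, at most $4^ne^{-n\iota(x)}$ pairs have overlap at least $x$, and the same holds for overlap at most $-x$. The variable $(H^\xi(\sigma)+H^\xi(\tau))/2$ has variance at most $n(1+|R(\sigma,\tau)|^5)/2$. The Gaussian maximal inequality gives
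\[
G_n(0.6,\,0.61)^2\le\bigl(2\log2-\iota(0.6)\bigr)(1+0.61^5)<1.30.
\]

For the lower bound on $G_n$, let $\psi(x)=\iota(x)(1+x^{-5})$ on $(0,1]$. It is a nonnegative combination of integer powers of $x$, so it is convex. To three decimals,
\[
\psi(0.92)=1.322,\qquad\psi(0.94)=1.319,\qquad\psi(0.96)=1.325.
\]
Convexity now gives $\psi\ge2\psi(0.94)-\psi(0.96)>1.31$ on all of $(0,1]$.

Put $E=\sqrt{1.31}$, and let $Z$ count the assignments with $H^\xi(\sigma)\ge En$. Then $\E Z\ge2^ne^{-nE^2/2}/\mathrm{poly}(n)$. Two assignments with overlap $\pm x$ are both counted with probability at most $e^{-nE^2/(1+x^5)}$. Hence
\[
\frac{\E Z^2}{(\E Z)^2}\le\mathrm{poly}(n)\max_{0\le x\le1}\exp\Bigl(n\Bigl[\frac{E^2x^5}{1+x^5}-\iota(x)\Bigr]\Bigr)\le\mathrm{poly}(n),
\]
because $E^2\le\psi$. So $\Pr[Z>0]\ge1/\mathrm{poly}(n)$, and Gaussian concentration gives $\liminf G_n\ge\sqrt{1.31}$. There is therefore an overlap gap on $(0.6,0.61)$. \qed

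\section{Two facts about sparse LPN}\label{app:lpn}

\begin{proof}[Proof of Lemma~\ref{lem:vote}]
An equation with indices $i_1,\dots,i_k$ and observed value $b$ casts the vote $b\,\tau_{i_2}\cdots\tau_{i_k}$ for coordinate $i_1$. Each coordinate takes the majority of its votes.

Condition on the first indices of all equations. The votes are then independent. The product of a vote with the true value $\sigma_{i_1}$ has mean $(1-2\eta)R(\tau,\sigma)^{k-1}\ge u$, where $u=q^{k-1}/2$. By Hoeffding's inequality, a coordinate with $V$ votes is wrong or tied with probability at most $e^{-u^2V/2}$. Averaging over $V\sim\mathrm{Bin}(C'n,1/n)$ bounds this by $\exp(-C'(1-e^{-u^2/2}))$, which is at most $1/200$ for large $C'$. Replacing one equation changes at most two output coordinates. By McDiarmid's inequality, at most $n/100$ coordinates are wrong with probability $1-e^{-\Omega(n)}$.
\end{proof}

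The last lemma uses the familiar device of multiplying equations that share a variable; see \cite{BH} for much more general reductions between noisy XOR problems.

\begin{lemma}\label{lem:arity}
$\LPN(3)$ implies $\LPN(k)$ for every $k\ge3$.
\end{lemma}

\begin{proof}
Take $Bn$ random equations of arity $j$ and $Bn$ independent ones of arity $3$. Using only their first indices, form as many disjoint pairs as possible, each consisting of one equation of each kind with the same first index. For a large constant $B$ there are w.h.p.\ at least $Bn/2$ pairs. Multiplying a pair cancels the shared variable. This leaves an equation with $j+1$ independent uniform indices, and different pairs give independent equations.

By induction, $O_{C,k}(n)$ equations of arity $3$ with noise rate $\eta$ yield, w.h.p., $Cn$ random equations of arity $k$ for the same secret. Their noise rate $\eta'$ satisfies $1-2\eta'=(1-2\eta)^{k-2}$, so $\eta\le\eta'\le k\eta$. A decoder for the new system gives one for the old system with polynomial overhead. If $c$ is the constant that $\LPN(3)$ provides for this number of equations, then $\LPN(k)$ holds for $C$ with constant $c/(2k)$.
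\end{proof}

\end{document}
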